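\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{procedure}{Procedure}
\newcommand{\map}{\mathrm{MAP}}
\newcommand{\Regr}{\mathit{Regr}}
\newcommand{\prob}{\mathit{prob}}

\title{Valuations as Plans: A Short Correctness Proof for\\
Value Iteration with First Order Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relational Markov Decision Processes (RMDP) describe stochastic planning
problems in terms of objects and relations. Wang, Joshi and Khardon showed that
value iteration on First Order Decision Diagrams (FODD) solves all instances of
such a problem at once. This paper gives a short, self-contained proof of their
theorem, based on two observations. First, a valuation of the diagram produced by
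one iteration splits into an action and one valuation per outcome, just as a plan
splits into an action and one plan per outcome. Their values obey the same
recursion, so the best valuation is worth as much as the best plan. Second, the
reductions used to compress diagrams all satisfy one elementary criterion, and
can be left out of the analysis. The proof covers the original algorithm with all
its reductions, for finite and infinite domains.
\end{abstract}

\section{Introduction}

An agent whose actions may fail has to prepare for each of their outcomes.
Suppose that it is rewarded for having some box in Paris, and that it can load
boxes, drive trucks, and unload boxes. A plan may begin by unloading a particular
box from a particular truck. It must then say what to do if unloading succeeds
and what to do if it fails, and these two continuations can be chosen
independently.

Relational Markov Decision Processes (RMDP) model such problems without fixing
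the number of boxes or trucks. Boutilier, Reiter, and Price (2001) introduced
symbolic dynamic programming to solve them, and other representations followed
(Kersting, van Otterlo, \& De Raedt, 2004; Sanner \& Boutilier, 2009). Wang,
Joshi, and Khardon (2008), building on Groote and Tveretina (2003), developed
First Order Decision Diagrams (FODD) for this purpose. A FODD gives a number for
every valuation of its variables, and the value of a state is the largest of
these numbers. Their main result (Theorems 2 and 3 of that paper) is that value
iteration on FODDs computes the optimal finite horizon values exactly, and
converges to the optimal value function, in every instance.

The existing proofs maximize over valuations after every step of the algorithm.
They show in turn that regression, addition of outcomes, maximization over
objects, and maximization over actions each produce the intended function of the
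state. They then appeal to the theory of dynamic programming for optimality. The
most economical version we know is that of Joshi, Kersting, and Khardon (2011),
summarized by Khardon and Sanner (2017). It justifies the steps through a
calculus of \emph{safe} operations, which distribute over aggregation.

We instead maximize only at the end of an iteration. Under a fixed valuation the
whole iteration is one line of arithmetic, Equation~\eqref{eq:key}, and this line
has the same form as the expected reward of a plan, Equation~\eqref{eq:plan}.
Comparing the two proves optimality in a few sentences. No calculus of safe
operations, no separate lemmas for $Q$-functions or object maximization, and no
theorem of dynamic programming are needed. In addition, one criterion replaces
the seven lemmas and three claims that Wang et al.\ use for their weak reductions.

Several ingredients are borrowed. The representation, the algorithm, and the idea
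of a dominated valuation are due to Wang et al.\ (2008). Our
Lemmas~\ref{lem:apply} and~\ref{lem:regr} restate and reprove their Lemmas 1, 10,
and 11. Joshi and Khardon (2011) already unified the conditions for the reduction
R7. The earlier proofs also use the fact that summands with disjoint variables
can be maximized separately. Our plans are the policy trees of partially
observable MDPs (Kaelbling, Littman, \& Cassandra, 1998), whose algorithms were
lifted to relational domains by Wang and Khardon (2010) and Sanner and Kersting
(2010). Joshi, Khardon, Tadepalli, Raghavan, and Fern (2013) related the sharing
of variables between outcomes to straight line plans. The convergence estimates
are textbook arguments (Puterman, 1994), included for completeness.

The paper proceeds as follows. Section 2 defines RMDPs and plans. Sections 3 and
4 treat diagrams and their reductions, and Section 5 describes how diagrams
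represent an RMDP. Section 6 proves correctness and convergence, and the final
two sections discuss the proof.

\section{Relational Markov Decision Processes}

An RMDP has a set of predicates and constants, and a finite nonempty set of
action types $A(\vec x)$. Each type has finitely many deterministic
\emph{alternatives} $A_1(\vec x),\dots,A_m(\vec x)$, such as successful and failed
unloading.

Throughout the paper we fix an arbitrary instance. It has a nonempty set of
objects, possibly infinite, and a fixed meaning for the constants. Its states are
interpretations of the predicates that satisfy the background knowledge, if any.
A ground action $a=A(\vec o)$ assigns objects $\vec o$ to the \emph{action
parameters} $\vec x$. When $a$ is taken in state $s$, alternative $j$ occurs with
probability $p_j(s,a)$ and leads to a state denoted $s^a_j$. The reward $r(s)$ is
bounded and the discount factor satisfies $0<\gamma<1$.

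A \emph{plan} with $0$ steps is empty. A plan with $n+1$ steps is a tuple
$\pi=(a,\pi_1,\dots,\pi_m)$, giving a ground action and an $n$-step plan for each
of its alternatives. The expected value of $\sum_{t=0}^n\gamma^t r(s_t)$ when
$\pi$ is run from $s_0=s$ is written $J_n(s,\pi)$. Thus $J_0(s,\pi)=r(s)$ and
\begin{equation}\label{eq:plan}
J_{n+1}(s,\pi)=r(s)+\gamma\sum_j p_j(s,a)\,J_n(s^a_j,\pi_j).
\end{equation}
The value with $n$ steps to go is $v_n(s)=\sup_\pi J_n(s,\pi)$. The optimal value
$v^*(s)$ is the corresponding supremum over plans of infinite
depth.\footnote{These are the usual optimal values. From a given start state a
deterministic policy, even a history dependent one, unrolls into a plan, and a
randomized policy is a mixture of plans. Conversely, the optimal plans built in
Theorem~\ref{thm:main} need only the current state and the number of steps to go.
Under either definition $v^*$ is the limit of $v_n$, by the argument for
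Theorem~\ref{thm:conv}(1).}

\section{First Order Decision Diagrams}

\subsection{Syntax and Semantics}

A FODD is a finite rooted acyclic graph with real numbers at its leaves. Every
other node $u$ tests an atom, possibly an equality, and has a true child $u_t$
and a false child $u_f$. The arguments of atoms are constants, variables, and
action parameters. We identify a node with the diagram rooted at it.

A \emph{valuation} $\zeta$ assigns objects to the variables and action
parameters. Together with a state $s$ it decides every test, and so selects one
leaf of a diagram $B$. We write $B(s,\zeta)$ for the number at this leaf. The
\emph{map} of $B$ is
\[
\map_B(s)=\max_\zeta B(s,\zeta),
\]
where only the variables vary, and any action parameters are held at given
objects. The maximum is attained even in an infinite domain, because there are
finitely many leaves.

\subsection{Combining FODDs}

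The procedure Apply (Bryant, 1986) combines diagrams $B$ and $C$ under a binary
operation $\circ$. The nodes of the result are pairs $(u,w)$ of nodes of $B$ and
$C$, starting from the pair of roots. A pair of leaves is a leaf with value
$u\circ w$. Any other pair tests the earliest atom, in a fixed order, that is
tested at $u$ or $w$. Each of its two edges advances the components that test
this atom along their corresponding edges. We write $\oplus$, $\ominus$,
$\otimes$, and $\max$ for the resulting operations on diagrams.

\begin{lemma}\label{lem:apply}
The result of Apply has value $B(s,\zeta)\circ C(s,\zeta)$ at every $(s,\zeta)$.
\end{lemma}
\begin{proof}
Along the path selected by $(s,\zeta)$, the two components follow the paths that
$(s,\zeta)$ selects in $B$ and in $C$.
\end{proof}

\section{Reduction Operators}

The algorithm compresses diagrams using operators named R1--R9. Later sections
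need only the fact that they preserve maps. Here we fix a state and the values of
the action parameters, and abbreviate $B(s,\zeta)$ to $B(\zeta)$.

The \emph{strong} reductions bypass a node whose children coincide (R1), identify
nodes with the same test and children (R2), bypass a test whose result follows
from the preceding tests and the background knowledge (R3, R5), or exchange the
order of two consecutive tests (R4). None of them changes the leaf that a
valuation reaches. The \emph{weak} reductions turn $B$ into $B'$ as follows.

\begin{description}
\item[(R7)] Let $e_1,e_2$ be edges that lie on no common path, and let $T$ be the
target of $e_1$. Call a diagram $C$ \emph{dominated} if one of the following
holds.
\begin{enumerate}
\item[(i)] Every leaf of $C$ is at most every leaf of $T$, and if some valuation
follows $e_2$ then some valuation follows $e_1$.
\item[(ii)] $T\ominus C$ has no negative leaf, and every valuation following $e_2$
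agrees with some valuation following $e_1$ on the variables common to $T$ and $C$.
\end{enumerate}
The operator redirects $e_2$ from one dominated diagram to another.\footnote{This
includes R6 and every form of R7 in Lemmas 3--6 of Wang et al.\ (2008). In their
notation the condition on paths is S1. The old target satisfies (i) by P7.1 and
V7.1, or (ii) by P7.2 and V7.3, and P7.1 holds in both cases. In R7-replace the
new target is a constant satisfying (i). In R7-drop it is the target of the
sibling of $e_2$, which satisfies (i) by V7.2 or (ii) by P7.3 and V7.4, and R1
then removes the node.}
\item[(R8)] For disjoint lists of variables $\vec x,\vec y$, the diagram $B'$ is
obtained by substituting $\vec y$ for $\vec x$, provided that $B'\ominus B$ has no
negative leaf.
\item[(R9)] Let node $u$ test $t=x$, where $x$ is a variable other than $t$ that
occurs neither above $u$ nor in $u_f$. Let $T$ be $u_t$ with $t$ substituted for
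$x$. The operator replaces $u$ by $\max(T,u_f)$. It is allowed only when there are
at least two objects.
\end{description}

\begin{lemma}\label{lem:red}
Every reduction preserves the map.
\end{lemma}
\begin{proof}
It suffices to find, for each $\zeta$ with $B(\zeta)\ne B'(\zeta)$, a valuation
$\eta$ with
\[
B(\eta)=B'(\eta)\ge\max\{B(\zeta),B'(\zeta)\}.
\]
Both maps then equal the maximum over the valuations on which $B$ and $B'$ agree.
For strong reductions there is no such $\zeta$.

In R7, $\zeta$ follows $e_2$. For any dominated $C$, some $\eta$ following $e_1$
has $T(\eta)\ge C(\zeta)$. This is immediate in case (i). In case (ii), evaluate
$T\ominus C$ at a valuation that equals $\eta$ on the variables of $T$ and $\zeta$
on those of $C$. Take the better of the two valuations $\eta$ obtained for the old
and new targets. It avoids $e_2$, so $B(\eta)=B'(\eta)=T(\eta)$.

In R8, let $\eta$ be $\zeta$ with $\vec x$ reset to $\zeta(\vec y)$. Then
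$B(\eta)=B'(\eta)=B'(\zeta)\ge B(\zeta)$.

In R9, $\zeta$ reaches $u$, and still does if we vary $x$ alone. As $x$ varies,
$B$ takes the values $T(\zeta)$ and $u_f(\zeta)$, while $B'$ stays equal to the
larger one. Let $\eta$ give $x$ a value at which $B$ takes the larger one.
\end{proof}

\section{Decision Diagrams for MDPs}

The reward is given by a diagram $R$ with $\map_R=r$. The probability $p_j(s,a)$
is the value of a diagram $\prob(A_j(\vec x))$, which may contain action
parameters but no variables.

The effects of $A_j(\vec x)$ are given by one \emph{truth value diagram} (TVD) per
predicate. Substituting the arguments of an atom $\ell$ into it gives a diagram
$T_\ell$ with leaves in $\{0,1\}$ and no variables beyond those of $\ell$. Its
meaning is that, for $a=A(\zeta(\vec x))$, we have $T_\ell(s,\zeta)=1$ exactly
when $\ell$ holds in $s^a_j$ under $\zeta$. For an equality, $T_\ell$ simply tests
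that equality.

The \emph{regression} $\Regr(V,A_j(\vec x))$ of a diagram $V$ is computed from the
leaves upward. Leaves are kept, and a node $u$ testing $\ell$ becomes
\begin{equation}\label{eq:regr}
\hat u=[T_\ell\otimes\hat u_t]\oplus[(1\ominus T_\ell)\otimes\hat u_f].
\end{equation}
Strong reductions may be used during this computation, as they may within Apply,
since they change no value.

\begin{lemma}\label{lem:regr}
With $a=A(\zeta(\vec x))$, we have
$\Regr(V,A_j(\vec x))(s,\zeta)=V(s^a_j,\zeta)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:apply}, $\hat u(s,\zeta)$ equals $\hat u_t(s,\zeta)$ if $\ell$
holds in $s^a_j$ under $\zeta$, and $\hat u_f(s,\zeta)$ otherwise. This is the rule
for evaluating $V$ at $(s^a_j,\zeta)$.
\end{proof}

The same proof applies if each node is literally replaced by its TVD.

\section{Value Iteration with FODDs}

The algorithm of Wang et al.\ (2008) starts from $V_0=R$ and obtains $V_{n+1}$
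from $V_n$ by the following procedure, which makes no reference to the instance.

\begin{procedure}[Rel-greedy]\leavevmode
\begin{enumerate}
\item For every action type, let
$Q^{A(\vec x)}=R\oplus\big[\gamma\otimes\bigoplus_j
\big(\prob(A_j(\vec x))\otimes\Regr(V_n,A_j(\vec x))\big)\big]$.
\item Obtain $Q^A$ from $Q^{A(\vec x)}$ by turning the action parameters into
fresh variables.
\item Let $V_{n+1}=\max_A Q^A$.
\end{enumerate}
\end{procedure}

The operands of each sum in step 1 and of the maximum in step 3 are
\emph{standardized apart}: their variables, but not their action parameters, are
renamed to be disjoint. The result of any regression or other operation in the
procedure may be reduced any number of times.

\subsection{Omitting the Reductions}

\begin{lemma}\label{lem:omit}
Omitting the reductions between the operations of Rel-greedy changes neither the
map of $V_{n+1}$ nor that of any $Q^{A(\vec x)}$.
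\end{lemma}
\begin{proof}
Let $Y$ be one of these diagrams, and let the last reduction used in computing it
replace $X$ by $X'$. After that, $X'$ is used once, and passes only through
renamings, sums, maxima, and products with nonnegative factors. The other
operands share no variables with it. Fix $s$ and everything in $\zeta$ except the
variables of $X$ and $X'$. The value of $Y$ is then $f(X'(s,\zeta))$ for a
nondecreasing function $f$, and it would be $f(X(s,\zeta))$ without the reduction.
The respective maxima are $f(\map_{X'}(s))$ and $f(\map_X(s))$, which are equal by
Lemma~\ref{lem:red}. Hence the last reduction can be omitted, and we repeat until
none is left.
\end{proof}

\subsection{Valuations and Plans}

Consider Rel-greedy without reductions. Because of standardizing apart, a
valuation $\zeta$ of $V_{n+1}$ consists of blocks that can be chosen
independently. For each action type $A$ these are the arguments of a ground action
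$a_A$, a valuation $\zeta_{A,0}$ of $R$, and a valuation $\zeta_{A,j}$ of $V_n$ for
each alternative $j$. Reading the procedure through Lemmas~\ref{lem:apply}
and~\ref{lem:regr} gives
\begin{equation}\label{eq:key}
V_{n+1}(s,\zeta)=\max_A\Big[R(s,\zeta_{A,0})+
\gamma\sum_j p_j(s,a_A)\,V_n\big(s^{a_A}_j,\zeta_{A,j}\big)\Big].
\end{equation}
The same identity holds for the variant that performs step 2 before adding $R$.
The bracket is Equation~\eqref{eq:plan} with valuations in place of plans. In the
logistics example, $a_{\mathit{unload}}$ names a box and a truck, one block lists
the objects to be used after success, and another lists those to be used after
failure. For the comparison it is convenient to write
\[
q_n(s,a)=r(s)+\gamma\sum_j p_j(s,a)\,v_n(s^a_j).
\]

\begin{theorem}\label{thm:main}
In any instance of an RMDP, suppose that $\map_{V_n}(s)=\max_\pi J_n(s,\pi)$ for
all $s$. Then the output of Rel-greedy satisfies, for all $s$,
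\[
\map_{V_{n+1}}(s)=\max_a q_n(s,a)=\max_\pi J_{n+1}(s,\pi).
\]
In particular, starting from $V_0=R$ we have $\map_{V_n}=v_n$ for every $n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:omit} we may use \eqref{eq:key}. Fix $s$ and a ground action
$a$ of type $A$.

If $a_A=a$, the bracket for $A$ in \eqref{eq:key} is at most $q_n(s,a)$. Equality
holds when $\zeta_{A,0}$ is a best valuation of $R$ in $s$ and each $\zeta_{A,j}$
is a best valuation of $V_n$ in $s^a_j$.

If $\pi$ begins with $a$, then \eqref{eq:plan} is at most $q_n(s,a)$. Equality
holds when each $\pi_j$ is a best plan in $s^a_j$.

Since $a$ is arbitrary, the maximum over valuations and the maximum over plans
both equal $\max_a q_n(s,a)$. This maximum exists because $p_j$ and
$v_n=\map_{V_n}$ take finitely many values. The last claim follows by induction
from $\map_R=r$.
\end{proof}

\subsection{Convergence and Optimal Policies}

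Let $\|\cdot\|$ be the supremum norm over states and let
$\delta_n=\|v_{n+1}-v_n\|$. By Theorem~\ref{thm:main}, the following statements
about $v_n$ are statements about the diagrams that the algorithm computes.

\begin{theorem}\label{thm:conv}
Let $|r(s)|\le M$ for all $s$,\footnote{Wang et al.\ (2008) write $r(s)\le M$,
which is the same condition for nonnegative rewards. If rewards can be negative
the absolute value is necessary, as a large negative constant reward shows.}
and let $\varepsilon>0$.
\begin{enumerate}
\item[(1)] $\|v_n-v^*\|\le M\gamma^{n+1}/(1-\gamma)$. In particular
$\|v_n-v^*\|\le\varepsilon$ whenever
$n\ge\log\frac{2M}{\varepsilon(1-\gamma)}\big/\log\frac1\gamma$.
\item[(2)] If $\delta_n\le\frac{\varepsilon(1-\gamma)}{2\gamma}$, then
$\|v_{n+1}-v^*\|\le\varepsilon/2$.
\item[(3)] Under the same condition, a stationary policy that in each state $s$
takes an action maximizing $q_n(s,a)$ has value within $\varepsilon$ of $v^*$.
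\end{enumerate}
\end{theorem}
\begin{proof}
(1) Cutting an infinite plan after $n$ steps changes its value by at most
$\sum_{t>n}\gamma^tM$, and every $n$-step plan arises in this way. The stated
condition on $n$ gives $M\gamma^n/(1-\gamma)\le\varepsilon/2$.

(2) We have $|q_{k+1}(s,a)-q_k(s,a)|\le\gamma\delta_k$ for all $s$ and $a$, so
Theorem~\ref{thm:main} gives $\delta_{k+1}\le\gamma\delta_k$. By (1),
$\|v_{n+1}-v^*\|\le\sum_{k>n}\delta_k\le\gamma\delta_n/(1-\gamma)\le\varepsilon/2$.

(3) Let $w$ be the value of the policy and $a$ its action in $s$. Then
$w(s)=r(s)+\gamma\sum_jp_j(s,a)w(s^a_j)$ and $v_{n+1}(s)=q_n(s,a)$. Subtracting,
\[
\|w-v_{n+1}\|\le\gamma\|w-v_n\|\le\gamma\|w-v_{n+1}\|+\gamma\delta_n .
\]
Hence $\|w-v_{n+1}\|\le\gamma\delta_n/(1-\gamma)\le\varepsilon/2$, and (2)
completes the proof.
\end{proof}

The policy in (3) can be read from the diagrams. Without reductions the bracket
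in \eqref{eq:key} is the value of $Q^{A(\vec x)}$. So, by the proof of
Theorem~\ref{thm:main} and Lemma~\ref{lem:omit}, the map of $Q^{A(\vec x)}$ at
arguments $\vec o$ is $q_n(s,A(\vec o))$. A best valuation of the best
$Q$-diagram, with $\vec x$ allowed to vary, therefore names a maximizing action.
Since $\delta_{n+1}\le\delta_n$, the guarantee also holds if the policy is
extracted one iteration after stopping.

\section{Discussion}

Equation~\eqref{eq:key} shows where each restriction of the model is used. TVDs
and probabilities introduce no variables, so the successor states and their
weights depend on the valuation only through the ground action. The maximization
thus controls the agent's choices and none of nature's. Standardizing apart lets
the continuations after different outcomes be chosen independently. Without it
some blocks would be forced to coincide, which explains why that shortcut gives
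only a lower bound (Joshi \& Khardon, 2011).

Lemma~\ref{lem:omit} uses nothing about a reduction except that it preserves
maps, so the theorems extend to any other operator with this property. On the
other hand, we have treated only maximum aggregation, which is the setting of the
original theorem. The calculus of Joshi, Kersting, and Khardon (2011) also handles
minimum aggregation, about which we make no claim.

\section{Conclusion}

We have given a self-contained proof that value iteration with FODDs is exact at
every finite horizon, converges to the optimal value function, and yields near
optimal policies, in every instance of an RMDP. The reason is that valuations and
plans are assembled and evaluated by the same rule, and reductions do not affect
the value of the best one.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}
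\item Boutilier, C., Reiter, R., \& Price, B. (2001). Symbolic dynamic programming
for first-order MDPs. In \emph{Proceedings of IJCAI}, 690--700.
\item Bryant, R. E. (1986). Graph-based algorithms for Boolean function
manipulation. \emph{IEEE Transactions on Computers}, C-35(8), 677--691.
\item Groote, J. F., \& Tveretina, O. (2003). Binary decision diagrams for
first-order predicate logic. \emph{Journal of Logic and Algebraic Programming},
57, 1--22.
\item Joshi, S., Kersting, K., \& Khardon, R. (2011). Decision-theoretic planning
with generalized first-order decision diagrams. \emph{Artificial Intelligence},
175, 2198--2222.
\item Joshi, S., \& Khardon, R. (2011). Probabilistic relational planning with
first order decision diagrams. \emph{Journal of Artificial Intelligence Research},
41, 231--266.
\item Joshi, S., Khardon, R., Tadepalli, P., Raghavan, A., \& Fern, A. (2013).
Solving relational MDPs with exogenous events and additive rewards. In
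\emph{Proceedings of ECML PKDD}. arXiv:1306.6302.
\item Kaelbling, L. P., Littman, M. L., \& Cassandra, A. R. (1998). Planning and
acting in partially observable stochastic domains. \emph{Artificial Intelligence},
101, 99--134.
\item Kersting, K., van Otterlo, M., \& De Raedt, L. (2004). Bellman goes
relational. In \emph{Proceedings of ICML}.
\item Khardon, R., \& Sanner, S. (2017). Stochastic planning and lifted inference.
arXiv:1701.01048.
\item Puterman, M. L. (1994). \emph{Markov Decision Processes: Discrete Stochastic
Dynamic Programming}. Wiley.
\item Sanner, S., \& Boutilier, C. (2009). Practical solution techniques for
first-order MDPs. \emph{Artificial Intelligence}, 173, 748--788.
\item Sanner, S., \& Kersting, K. (2010). Symbolic dynamic programming for
first-order POMDPs. In \emph{Proceedings of AAAI}.
\item Wang, C., Joshi, S., \& Khardon, R. (2008). First order decision diagrams for
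relational MDPs. \emph{Journal of Artificial Intelligence Research}, 31, 431--472.
arXiv:1111.0068.
\item Wang, C., \& Khardon, R. (2010). Relational partially observable MDPs. In
\emph{Proceedings of AAAI}.
\end{list}

\end{document}
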